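\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
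\newcommand{\Et}{E_{\mathrm{tot}}}

\title{\textbf{Insensitizing Controls for Boundary Sentinels Disjoint from the Control Region and Null Controllability of Boundary-Coupled Parabolic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We consider anisotropic parabolic equations in a bounded $C^2$ domain of $\R^N$, $N\ge2$, with Robin conditions or with dynamic boundary conditions of surface diffusion type. The bulk diffusion matrix is Lipschitz. All other coefficients, including the uniformly elliptic surface diffusion, are bounded and measurable in space and time. We construct exact insensitizing controls without the usual assumption that the control and observation regions intersect. It suffices that the sentinel contain the $L^2$-norm of the state on a boundary patch which is away from its other terms and is not cut off from the control region by its bulk terms. As usual, the nominal initial state is zero and the source vanishes exponentially at $t=0$. The result covers stochastic equations with adapted coefficients, with an additional control in the diffusion term, and deterministic equations with globally Lipschitz $C^1$ reactions vanishing at zero. An example shows that the conclusion can fail when the patch is cut off. We also prove null controllability in any time, with one interior drift control, for systems coupled only on the boundary, under a sign and chain condition on arbitrarily small coupling patches. The proofs combine two Carleman weights that agree on the boundary with a compactness argument in a boundary layer.
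\end{abstract}

\section{Introduction and Main Results}

Throughout the paper, $G\subset\R^N$, $N\ge2$, is a bounded connected open set with $C^2$ boundary $\Gamma$, $G_0\subset G$ is a nonempty open set, and $T>0$. We write
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .
\]
Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\{\mathcal F_t\}$. For a Hilbert space $\mathcal X$, $L^2_{\mathcal F}(0,T;\mathcal X)$ is the space of square integrable progressively measurable $\mathcal X$-valued processes.

A parameter $\delta\in\{0,1\}$ selects the boundary law. For dynamic boundary conditions ($\delta=1$) we put
\[
\HH=L^2(G)\times L^2(\Gamma),\qquad \VV=\{y\in H^1(G):\ y_\Gamma:=y|_\Gamma\in H^1(\Gamma)\},
\]
and identify $y\in\VV$ with $(y,y_\Gamma)\in\HH$. For Robin conditions ($\delta=0$) we put $\HH=L^2(G)$ and $\VV=H^1(G)$. The controlled equation is
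\begin{equation}\label{eq:pde}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\xi_1+\one_{G_0}u)\,dt+v_1\,dW&\text{in }Q,\\
\delta\big[dy_\Gamma-\nabla_\Gamma\cdot(\A_\Gamma\nabla_\Gamma y_\Gamma)\,dt\big]+\partial_\nu^{\A}y\,dt
=a_2y_\Gamma\,dt+\delta\big[(B_2\cdot\nabla_\Gamma y_\Gamma+\xi_2)\,dt+v_2\,dW\big]&\text{on }\Sigma,\\
y(0)=\varrho\,\widehat y_0 ,
\end{cases}
\end{equation}
where $\partial_\nu^\A$ is the outward conormal derivative. The small number $\varrho$ and the vector $\widehat y_0\in\HH$ are unknown. We fix $M\ge1$ and make the following assumptions.
\begin{enumerate}[(H1)]
\item $\A(t,x)$ is symmetric, $\A\ge M^{-1}I$ and $\|\A\|_{W^{1,\infty}(Q)}\le M$.
\item $\A_\Gamma(t,x):T_x\Gamma\to T_x\Gamma$ is measurable, $|\A_\Gamma|\le M$ and $\A_\Gamma\eta\cdot\eta\ge M^{-1}|\eta|^2$.
\item $a_1,B_1$ (on $Q$) and $a_2,B_2$ (on $\Sigma$) are measurable and bounded by $M$.
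\end{enumerate}
We then call the following operator $\bA(t):\VV\to\VV'$ \emph{admissible}:
\[
\langle\bA y,\zeta\rangle=\int_G\big[\A\nabla y\cdot\nabla\zeta-(a_1y+B_1\cdot\nabla y)\zeta\big]dx
+\int_\Gamma\big[\delta\A_\Gamma\nabla_\Gamma y\cdot\nabla_\Gamma\zeta-(a_2y+\delta B_2\cdot\nabla_\Gamma y)\zeta\big]d\sigma .
\]
In stochastic statements the coefficients are progressively measurable, and all assumptions on them hold almost surely with a deterministic $M$. With $\xi=(\xi_1,\xi_2)$ and $v=(v_1,v_2)$, the second components being absent if $\delta=0$, the equation reads
$dy+\bA y\,dt=(\xi+\one_{G_0}u)\,dt+v\,dW$.

Let $\OO^1,\OO^2\subset G$ and $\OO^1_\Gamma,\OO^2_\Gamma\subset\Gamma$ be open sets, possibly empty, with $\OO^2_\Gamma=\emptyset$ if $\delta=0$. The \emph{sentinel} is $\mathcal E(y)=\frac12\E\int_0^T\langle\bC y,y\rangle\,dt$, where
\begin{equation}\label{eq:C}
\langle\bC y,\zeta\rangle=\int_{\OO^1}y\zeta\,dx+\int_{\OO^2}\nabla y\cdot\nabla\zeta\,dx
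+\int_{\OO^1_\Gamma}y\zeta\,d\sigma+\int_{\OO^2_\Gamma}\nabla_\Gamma y\cdot\nabla_\Gamma\zeta\,d\sigma .
\end{equation}

\begin{df}
The controls \emph{insensitize} $\mathcal E$ if $\frac{d}{d\varrho}\mathcal E(y)\big|_{\varrho=0}=0$ for every $\widehat y_0\in\HH$.
\end{df}

Boulite, Elgrou, Maniar and Rhandi \cite[Theorem 1.3]{BEMR} obtain such controls for $\delta=1$ and $\OO^2=\emptyset$, assuming $G_0\cap\OO^1\neq\emptyset$. In their argument the boundary terms of the sentinel are perturbations to be absorbed. Our purpose is to show that the boundary term can take the place of the intersection assumption. We require only the following visibility condition.
\begin{enumerate}
\item[\textbf{(V)}] There are a point $x_0\in\OO^1_\Gamma\setminus\overline{\OO^1\cup\OO^2\cup\OO^2_\Gamma}$ and a connected component $D$ of $G\setminus\overline{\OO^1\cup\OO^2}$ such that $x_0\in\overline D$ and $D\cap G_0\ne\emptyset$.
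\end{enumerate}
This condition is topological, and allows $G_0$ to be at positive distance from all four observation sets. For the sentinel $\frac12\E\int_0^T\!\int_{\OO_\Gamma^1}|y_\Gamma|^2$ it holds for \emph{every} nonempty $G_0$ and $\OO^1_\Gamma$.

Our first main result is a deterministic observability estimate.

\begin{thm}\label{thm:obs}
Assume \textnormal{(V)}. There exist $K,C>0$, depending only on $G$, $G_0$, the observation sets, $T$ and $M$, such that for all admissible $\bA,\widetilde\bA$ and all $q_0\in\HH$ the solution of
\begin{equation}\label{eq:adj}
q'+\widetilde\bA q=0,\quad q(0)=q_0,\qquad -p'+\bA^*p=\bC q,\quad p(T)=0,
\end{equation}
satisfies
\begin{equation}\label{eq:obs}
\int_0^Te^{-K/t}\big(\|p\|_\HH^2+\|q\|_\HH^2\big)\,dt\le C\iint_{Q_0}|p|^2\,dx\,dt .
\end{equation}
\end{thm}

It yields insensitizing controls for the same type of sources as in the intersecting case.

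\begin{thm}\label{thm:ins}
Assume \textnormal{(H1)--(H3)} and \textnormal{(V)}, and let $K$ be as in Theorem~\ref{thm:obs}. For every $\xi\in L^2_{\mathcal F}(0,T;\HH)$ with
$\|\xi\|_K^2:=\E\int_0^Te^{K/t}\|\xi\|_\HH^2\,dt<\infty$
there are controls $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v\in L^2_{\mathcal F}(0,T;\HH)$ that insensitize $\mathcal E$ and satisfy
\[
\E\iint_{Q_0}|u|^2\,dx\,dt+\E\int_0^T\|v\|_\HH^2\,dt\le C\|\xi\|_K^2 .
\]
If the coefficients are deterministic, one can take $v=0$ and $u$ deterministic.
\end{thm}

Since the potentials may be rough and depend on time, the result passes to semilinear equations. For $f,f_\Gamma:\R\to\R$ put $\langle\mathbf F(y),\zeta\rangle=\int_Gf(y)\zeta\,dx+\int_\Gamma f_\Gamma(y)\zeta\,d\sigma$.

\begin{thm}\label{thm:semi}
Assume \textnormal{(V)}. Let $\bA$ be deterministic and admissible, and let $f,f_\Gamma\in C^1(\R)$ have bounded derivatives and vanish at $0$. There are $K,C>0$ such that, for every deterministic $\xi$ with $\|\xi\|_K<\infty$, some $u$ with $\|u\|_{L^2(Q_0)}\le C\|\xi\|_K$ insensitizes $\mathcal E$ for the equation
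\begin{equation}\label{eq:semi}
y'+\bA y=\mathbf F(y)+\xi+\one_{G_0}u,\qquad y(0)=\varrho\,\widehat y_0 .
\end{equation}
\end{thm}

The connectedness requirement in (V) cannot be omitted.

\begin{prop}\label{prop:cex}
Let $\delta\in\{0,1\}$, $G=\{|x|<5\}$, $G_0\subset\{|x|<1\}$, $\OO^1=\{1<|x|<4\}$, $\OO^1_\Gamma=\Gamma$ and $\OO^2=\OO^2_\Gamma=\emptyset$. Let $\A=I$, $\A_\Gamma=I$, $a_2=0$ and $B_2=0$. For every small $T$ there are deterministic smooth coefficients $a_1,B_1$ and a source $\xi_1\in C_c^\infty(Q)$, with $\xi_2=0$, for which no controls $(u,v)$ insensitize $\mathcal E$.
\end{prop}

If an arbitrarily thin closed radial tube is removed from this shell $\OO^1$, Theorem~\ref{thm:ins} applies again.

The same method treats $n\ge1$ species that diffuse independently in $G$ and react only on $\Gamma$. Let $\bA_1,\dots,\bA_n$ be admissible, let $c_{ij}$ be measurable on $\Sigma$ with $|c_{ij}|\le M$, and put $\langle\mathbf c_{ij}y,\zeta\rangle=\int_\Gamma c_{ij}y\zeta\,d\sigma$. Consider
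\begin{equation}\label{eq:sys}
dy_i+\bA_iy_i\,dt=\Big(\sum_{j=1}^n\mathbf c_{ij}y_j+\one_{\{i=1\}}\one_{G_0}u\Big)dt+v_i\,dW,\quad 1\le i\le n,\qquad y(0)=y^0\in\HH^n .
\end{equation}
For $i\ne j$, write $i\to j$ if there is a nonempty deterministic open set $\Gamma_{ij}\subset\Gamma$ such that, on $(0,T)\times\Gamma_{ij}$,
\[
\text{either } c_{ji}\ge M^{-1}\text{ throughout or } c_{ji}\le-M^{-1}\text{ throughout},\qquad\text{and}\quad c_{ki}=c_{kj}=0\ \text{ for }k\notin\{i,j\}.
\]
The last requirement is empty when $n=2$.

\begin{thm}\label{thm:sys}
Assume that every index $j\neq1$ is reached from $1$ by a chain of arrows. For every $T>0$ and $y^0\in\HH^n$ there are $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v\in L^2_{\mathcal F}(0,T;\HH^n)$ such that the solution of \eqref{eq:sys} satisfies $y(T)=0$ a.s., and
\[
\E\iint_{Q_0}|u|^2\,dx\,dt+\E\int_0^T\|v\|_{\HH^n}^2\,dt\le e^{C(1+T+1/T)}\|y^0\|^2_{\HH^n}.
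\]
The constant $C$ depends only on $G$, $G_0$, $M$, $n$ and the sets $\Gamma_{ij}$. If the coefficients are deterministic, one can take $v=0$ and $u$ deterministic.
\end{thm}

The proofs rest on three ingredients.
\begin{itemize}
\item Near $x_0$ we regard $p$ and $q$ as living on the two sides of an interface. They receive Carleman weights whose exponents agree on $\Gamma$. The weight of $q$ decreases towards the interior and that of $p$ increases steeply.
\item Both functions are cut off at distance of order $1/\tau$ from $\Gamma$, where $\tau$ is the Carleman parameter. A Hardy term in the Carleman estimate bounds the solution next to this layer by its size inside the layer, with no loss in $\tau$.
\item At scale $1/\tau$, a compactness argument transfers information from $p$ to $q$ and gives a constant that we do not compute. A weight of slope $\mu$ for $p$ multiplies this constant by $e^{-\mu}$, which closes the estimate.
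\end{itemize}

Insensitizing controls go back to Lions \cite{Lions}. For heat equations, the approximate problem was solved in \cite{BF} and the exact one in \cite{dT}, in both cases with intersecting control and observation regions. An intersection is also assumed for gradient sentinels in \cite{Gue}, for dynamic boundary conditions in \cite{ZYG,SCM,BEMR}, and for stochastic systems in \cite{BER}. For disjoint regions, Kavian and de Teresa \cite{KdT} proved approximate results in the linear autonomous case. Exact results for disjoint regions are known under the geometric control condition, for insensitizing controls of the wave equation \cite{Ala} and for autonomous internally coupled parabolic systems \cite{AL}. Parabolic systems coupled through the boundary were studied in one dimension in \cite{BBH}. We know of no earlier exact result for a boundary sentinel disjoint from an arbitrary interior control region, or for systems coupled only on an arbitrary boundary patch, when $N\ge2$. Even for $n=1$, Theorem~\ref{thm:sys} dispenses with the regularity of the surface diffusion assumed in \cite{MMS,BEMR}.

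Several ideas are borrowed. Weights with a large jump in normal slope are the basic device for transmission problems \cite{LRR,LRL,BLR,FV}, where the interface is treated by microlocal or Fourier analysis. Step~1 of Lemma~\ref{lm:carl} is the classical computation of \cite{FI}, and Carleman estimates with sources in divergence form are due to \cite{IY}. Chaining local estimates follows \cite{LR}. The use of the Hilbert transform in time is due to Kaplan \cite{Kap}. Lemma~\ref{lm:lift} is a dual form of the samplewise reduction of L\"u and Wang \cite{LW}.

We add two remarks on the scope of the results.

\begin{rmk}
The choice $\OO^1=\emptyset$ gives the bulk gradient sentinel left open in \cite[Remark 1.4]{BEMR}. Theorem~\ref{thm:ins} settles that problem for all geometries satisfying \textnormal{(V)}.
\end{rmk}

\begin{rmk}
We make no claim when $\OO^1_\Gamma\subset\overline{\OO^2_\Gamma}$, in particular for purely interior sentinels. Dirichlet conditions and dynamic conditions without surface diffusion are not treated. For random coefficients we use, as in \cite{BEMR}, a control acting on the whole diffusion term.
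\end{rmk}

Section~\ref{s2} collects preliminary facts. Section~\ref{s3} contains the local Carleman estimate, and Section~\ref{s4} the boundary layer analysis and the proof of Theorem~\ref{thm:obs}. Insensitizing controls are treated in Section~\ref{s5} and system \eqref{eq:sys} in Section~\ref{s6}.

\section{Preliminaries and Well-Posedness Results}\label{s2}

By the trace inequality $\|y\|^2_{L^2(\Gamma)}\le C\|y\|_{L^2(G)}\|y\|_{H^1(G)}$, an admissible operator satisfies
\begin{equation}\label{eq:coer}
\|\bA(t)\|_{\VV\to\VV'}\le C,\qquad\langle\bA(t)y,y\rangle\ge c\|y\|_\VV^2-C\|y\|_\HH^2,
\end{equation}
with $c,C>0$ depending on $G$ and $M$. The operator of system \eqref{eq:sys} has the same properties on $\VV^n$. Hence the deterministic forward and backward problems with sources in $L^2(0,T;\VV')$ are well posed in
\[
\mathbb W=L^2(0,T;\VV)\cap H^1(0,T;\VV')\subset C([0,T];\HH);
\]
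see \cite[Chapter 3]{LM}. The evolution family of $y'+\bA y=0$ satisfies $\|\mathcal U(s,t)\|_{\HH\to\HH}\le e^{C(s-t)}$ for $s\ge t$. By the Fourier transform in time and $\|y\|_\HH^2\le\|y\|_\VV\|y\|_{\VV'}$, we also have $\mathbb W\subset H^{1/2}_{\rm loc}(0,T;\HH)$.

For progressively measurable operators satisfying \eqref{eq:coer}, the forward stochastic equation is well posed \cite{KR}. So is the backward equation
\begin{equation}\label{eq:bsde}
-dz+\bA^*z\,dt=f\,dt-Z\,dW,\qquad z(T)=z_T,
\end{equation}
for $f\in L^2_{\mathcal F}(0,T;\VV')$ and $z_T\in L^2_{\mathcal F_T}(\Omega;\HH)$. It has a unique solution $(z,Z)\in L^2_{\mathcal F}(0,T;\VV\times\HH)$, with $z$ continuous in $\HH$ \cite{DM}. It\^o's formula holds for inner products of such solutions \cite{KR}.

\begin{lm}\label{lm:lift}
Let $(z,Z)$ solve \eqref{eq:bsde}, and let $\widetilde z$ solve $-\widetilde z'+\bA^*\widetilde z=f$, $\widetilde z(T)=z_T$, for each sample point. Then
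\[
\E\|\widetilde z(t)-z(t)\|_\HH^2\le e^{CT}\,\E\int_0^T\|Z\|_\HH^2\,ds,\qquad 0\le t\le T .
\]
\end{lm}

\begin{proof}
For $\phi\in\HH$ the process $\eta(s)=\mathcal U(s,t)\phi$, $s\ge t$, is adapted. Apply It\^o's formula to $(z,\eta)_\HH$ and the ordinary product rule to $(\widetilde z,\eta)_\HH$, and subtract. This gives
\[
(\widetilde z(t)-z(t),\phi)_\HH=\int_t^T(\mathcal U(s,t)^*Z(s),\phi)_\HH\,dW(s).
\]
Use It\^o's isometry and sum over $\phi$ in an orthonormal basis of $\HH$.
\end{proof}

Sections~\ref{s3} and \ref{s4} are deterministic. There we use
\[
\gamma(t)=\frac1{t(T-t)},\qquad\tau(t)=\lambda\gamma(t),\qquad\lambda\ge\lambda_0(T+T^2),
\]
where $\lambda_0\ge1$ is large and independent of $T$. Direct computation gives
\begin{equation}\label{eq:tau}
\tau\ge4\lambda_0,\qquad|\tau'|\le\tau^2/\lambda_0,\qquad|\tau''|\le3\tau^3/\lambda_0^2 .
\end{equation}

\section{Intermediate Carleman Estimate with a Hardy Term}\label{s3}

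Write $x=(x',x_N)$, $U_r=\{|x'|<r,\ |x_N|<r\}$ and $U_r^+=U_r\cap\{x_N>0\}$. Consider
\begin{equation}\label{eq:L}
\mathcal Lz=\varsigma z_t-\nabla\cdot(\A\nabla z)-B\cdot\nabla z+\nabla\cdot(z\widetilde B)-az,\qquad\varsigma\in\{-1,1\},
\end{equation}
where $\A=(a^{jk})$ satisfies (H1) and $|a|,|B|,|\widetilde B|\le M$. In this section $\|\cdot\|$ is the norm of $L^2((0,T)\times U)$, where $U$ is $U_{2r}$ or $U_{2r}^+$.

\begin{lm}\label{lm:carl}
Let $b_0>0$. There are $\beta\ge1$, $r_0\in(0,1/(6\beta)]$ and $C>0$, depending only on $N,M,b_0$, with the following property. Let $0<r\le r_0$, $0<b\le b_0$, $L\ge1$, $k\in\R$, and
\[
\psi=\pm x_N+\beta x_N^2-b|x'|^2,\qquad\theta=\tau^ke^{\tau(\psi-L)} .
\]
Then $|\psi|\le1/2$ on $U_{2r}$. Let $z\in L^2((0,T)\times U)\cap L^2_{\rm loc}(0,T;H^1(U))$ vanish for $x\notin U_r$ and satisfy $\mathcal Lz=f+\nabla\cdot F$. If $\lambda_0$ is large, depending on $N,M,b_0,r,L,k$, the following statements hold.
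\begin{enumerate}[(i)]
\item If $U=U_{2r}$, then
\begin{equation}\label{eq:carl}
\|\tau^{3/2}\theta z\|+\|\tau^{1/2}\theta\nabla z\|\le C\big(\|\theta f\|+\|\tau\theta F\|\big).
\end{equation}
\item If $U=U_{2r}^+$ and $z=0$ where $\tau x_N<1$, then \eqref{eq:carl} holds with $\|\tau x_N^{-1}\theta z\|$ added on the left.
\end{enumerate}
\end{lm}

\begin{proof}
Reversing time, we may assume $\varsigma=1$. Put $\mathcal L_0=\partial_t-\nabla\cdot(\A\nabla)$. The proof has three steps.

\textbf{Step 1. Square integrable sources.} Suppose that $z$ has compact support in $(0,T)\times U$ and $\mathcal L_0z\in L^2$. By interior regularity $z_t,\nabla^2z\in L^2$, so by density we may take $z$ smooth. Set
\[
w=\theta z,\quad\ell=\log\theta,\quad X=\A\nabla\psi,\quad\rho=X\cdot\nabla\psi,\quad\alpha=a^{NN},\quad\Phi=\tau^2\rho+\ell_t .
\]
Then $\theta\mathcal L_0z=\mathcal M_1w+\mathcal M_2w+\tau(\nabla\cdot X-4\beta\alpha)w$, where
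\[
\mathcal M_1w=-\nabla\cdot(\A\nabla w)-\Phi w,\qquad\mathcal M_2w=w_t+2\tau X\cdot\nabla w+4\beta\alpha\tau w .
\]
Integrating by parts, with summation over repeated indices, we get
\begin{equation}\label{eq:cross}
\begin{aligned}
\iint\mathcal M_1w\,\mathcal M_2w={}&\iint\tau\big[2a^{ij}\partial_jX^l\,\partial_iw\,\partial_lw-\partial_l(X^la^{ij})\partial_iw\,\partial_jw+4\beta\alpha\,\A\nabla w\cdot\nabla w\big]\\
&+\iint\tau^3\big[X\cdot\nabla\rho+\rho(\nabla\cdot X-4\beta\alpha)\big]w^2+\iint\mathcal D,
\end{aligned}
\end{equation}
with
\[
\mathcal D=-\tfrac12\A_t\nabla w\cdot\nabla w+4\beta\tau w\,\A\nabla w\cdot\nabla\alpha+\big[\tfrac12\Phi_t+\tau\nabla\cdot(\ell_tX)-4\beta\alpha\tau\ell_t\big]w^2 .
\]
Given $\beta$, take $r_0\le1/(6\beta)$ so small that $|\psi|\le\frac12$, $\beta|\nabla\psi\mp e_N|\le1$ and $\pm X^N\ge1/(2M)$ on $U_{2r_0}$. Let $O(1)$ denote quantities bounded in terms of $N,M,b_0$ only. Then
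\[
\partial_jX^l=2\beta a^{lN}\one_{\{j=N\}}+O(1),\qquad X\cdot\nabla\rho=4\beta\alpha^2+O(1),\qquad\beta\rho=\beta\alpha+O(1).
\]
The two brackets in \eqref{eq:cross} are therefore equal to
\[
4\beta(\A\nabla w\cdot e_N)^2+2\beta\alpha\,\A\nabla w\cdot\nabla w+O(1)|\nabla w|^2\qquad\text{and}\qquad2\beta\alpha^2+O(1).
\]
Fix $\beta$ so that they are at least $2|\nabla w|^2$ and $2$, respectively. By \eqref{eq:tau}, $|\mathcal D|\le C_*\lambda_0^{-1}(\tau|\nabla w|^2+\tau^3w^2)$, where $C_*$ also depends on $L$ and $k$. For large $\lambda_0$ we absorb $\mathcal D$ and the term $\tau(\nabla\cdot X-4\beta\alpha)w$, and obtain
\begin{equation}\label{eq:c1}
\|\tau^{3/2}w\|+\|\tau^{1/2}\nabla w\|+\|\mathcal M_2w\|\le C\|\theta\mathcal L_0z\| .
\end{equation}

\textbf{Step 2. The Hardy term.} If moreover $U=U_{2r}^+$, then
\[
\iint\mathcal M_2w\,\frac{\tau w}{x_N}=\iint\frac{\tau^2X^N}{x_N^2}w^2+\iint\Big[\tau^2(4\beta\alpha-\nabla\cdot X)-\frac{\tau'}2\Big]\frac{w^2}{x_N}.
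\]
Since $\pm X^N\ge1/(2M)$, the Cauchy--Schwarz inequality and \eqref{eq:c1} give
\begin{equation}\label{eq:c2}
\|\tau x_N^{-1}w\|\le C(\|\mathcal M_2w\|+\|\tau w\|)\le C\|\theta\mathcal L_0z\| .
\end{equation}

\textbf{Step 3. Divergence sources.} Let $z$ be as in the statement. Assume first that $\mathcal L=\mathcal L_0$ and that $z$ vanishes near $t=0$ and $t=T$. Take $\phi\in C_c^\infty(\R;[0,1])$ equal to $1$ near $0$, and put $\zeta_j(t)=\phi\big(j^{-1}\int_{T/2}^t\tau^2\big)$. Then $\zeta_j\in C_c^\infty(0,T)$, $|\zeta_j'|\le C\tau^2/j$, and $\zeta_j=1$ on any given compact interval for large $j$. Multiplying $\zeta_j$ by a spatial cutoff, and in case (ii) by a function of $\tau x_N$, we get $\chi\in C_c^\infty((0,T)\times U;[0,1])$ with
\[
\chi=1\text{ near }\operatorname{supp}z,\qquad|\nabla\chi|\le C\tau,\qquad|\chi_t|+|\nabla^2\chi|\le C\tau^2 .
\]
In case (ii) we also arrange that $\chi=0$ where $\tau x_N<1/4$.

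Let $[t_0,t_1]\subset(0,T)$ contain the time support of $\chi$. Let $y\in L^2(t_0,t_1;H^1_0(U))$ solve
\[
(\mathcal L_0+\Lambda\tau^2)y=f+\nabla\cdot F,\qquad y(t_0)=0 .
\]
For large $\lambda_0$ we have $|\partial_t\log(\tau\theta)|\le\tau^2$ and $|\nabla\log\theta|\le2\tau$. Testing with $\tau^2\theta^2y$ and fixing $\Lambda=\Lambda(N,M)$ large, we find
\begin{equation}\label{eq:c3}
\|\tau^2\theta y\|+\|\tau\theta\nabla y\|\le C(\|\theta f\|+\|\tau\theta F\|),
\end{equation}
with the norms of $y$ taken over $(t_0,t_1)\times U$. Since $\chi\mathcal L_0z=\mathcal L_0z$,
\[
|\mathcal L_0(z-\chi y)|=\big|\Lambda\tau^2\chi y-[\mathcal L_0,\chi]y\big|\le C(\tau^2|y|+\tau|\nabla y|).
\]
We estimate $z-\chi y$ by \eqref{eq:c1}--\eqref{eq:c3}. We estimate $\chi y$ directly by \eqref{eq:c3}, using $\tau/x_N\le4\tau^2$ on $\operatorname{supp}\chi$ in case (ii). This proves the assertion for $\mathcal L_0$.

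The lower order terms of $\mathcal L$ add $C(\|\theta\nabla z\|+\|\tau\theta z\|)$ on the right, which is absorbed. Finally, for general $z$ we apply the result to $\zeta_jz$ and let $j\to\infty$. The extra source tends to zero in the weighted norm because $\tau^2\theta$ is bounded.
\end{proof}

We shall apply the lemma to truncated solutions. If $\mathcal Lz=0$, then $\mathcal L(\chi z)=f+\nabla\cdot F$ with
\begin{equation}\label{eq:comm}
F=-2z\A\nabla\chi,\qquad f=z\big(\varsigma\chi_t+\nabla\cdot(\A\nabla\chi)+(\widetilde B-B)\cdot\nabla\chi\big).
\end{equation}
No derivative of $z$ occurs in $f$ or $F$.

\section{Main Estimate: Proof of Theorem~\ref{thm:obs}}\label{s4}

Fix $x_0\in\Gamma$. Suppose that $z_1,\dots,z_n\in\mathbb W$ satisfy
\begin{equation}\label{eq:loc}
\langle\varsigma_iz_i'+\bA_iz_i,\zeta\rangle=\sum_j\int_\Gamma d_{ij}z_j\zeta\,d\sigma
\end{equation}
for all $\zeta\in\VV$ supported in a fixed neighborhood of $x_0$. Here $\varsigma_i=\pm1$, either $\bA_i$ or $\bA_i^*$ is admissible, and $|d_{ij}|\le M$. We treat two cases together.
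\begin{enumerate}
\item[\textbf{(B)}] $n$ is arbitrary. We set $p=(z_1,\dots,z_n)$ and $q=0$.
\item[\textbf{(X)}] $n=2$ and $d_{12}\ge M^{-1}$. We set $p=z_1$ and $q=z_2$.
\end{enumerate}
In both cases we estimate $(p,q)$ near $x_0$ by interior values of $p$.

After a rigid motion, $x_0=0$ and $G$ is locally $\{x_N>\varphi(x')\}$ with $\varphi\in C^2$. We flatten $\Gamma$ by $x_N\mapsto x_N-\varphi(x')$. This preserves $dx$, and $d\sigma=J(x')\,dx'$ with $J$ bounded and $J\ge1$. The assumptions persist with a larger $M$. After including the boundary potentials in $d_{ii}$, equation \eqref{eq:loc} becomes
\[
\fb_i(z_i,\zeta)+\delta\,\fs_i(z_i,\zeta)=\sum_j(d_{ij}z_j,\zeta)_\Sigma
\]
for test functions of $(t,x)$. Here $(\cdot,\cdot)_\Sigma$ is the $L^2$ product on $\{x_N=0\}$ and, omitting the index $i$,
\[
\fb(z,\zeta)=\iint_{x_N>0}(-\varsigma z\zeta_t+\A\nabla z\cdot\nabla\zeta+\cdots),\qquad
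\fs(z,\zeta)=\iint_{x_N=0}(-\varsigma Jz\zeta_t+\A_\Gamma\nabla'z\cdot\nabla'\zeta+\cdots).
\]
The dots stand for terms with bounded coefficients and at most one spatial derivative.

\subsection{An estimate in one boundary cell}

For $R>0$ put $\Sigma_R=\{|t|<R,\ |x'|<R\}$ and $\Q_R=\Sigma_R\times(0,R)$. We identify $\Sigma_R$ with the face $x_N=0$ of $\Q_R$. Given a center $(t_0,x_0')$ and a small $h>0$, we rescale by
\[
(t,x',x_N)\longmapsto(t_0+h^2t,\ x_0'+hx',\ hx_N),
\]
assuming that the closure of $\Q_6$ is mapped into the region where \eqref{eq:loc} holds. In the new variables, let
\[
m=1+2\delta,\qquad\pp=h^{-m}p,\qquad\qq=q,\qquad\sg=h^{-\delta}q|_{x_N=0}.
\]
We keep the names $\fb,\fs$ for the rescaled forms. Their lower order coefficients, and the Lipschitz constant of $\A$, are now $O(h)$. Each component $z$ of $(\pp,\qq)$ solves an equation
\begin{equation}\label{eq:scaled}
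\fb(z,\zeta)+\delta h^{-1}\fs(z,\zeta)=(f,\zeta)_\Sigma .
\end{equation}
In case (B), $f_\pp=h\,(d_{ij})\pp$. In case (X),
\begin{equation}\label{eq:f}
f_\pp=h\,d_{11}\pp+h^{-\delta}d_{12}\sg,\qquad f_\qq=h^{1+m}d_{21}\pp+h^{1+\delta}d_{22}\sg .
\end{equation}

Let $\V=H^{1/2}(\R;L^2(U_6^+))\cap L^2(\R;H^1(U_6^+))$, and let $\V_\Sigma$ be the same space over $\{|x'|<6\}$. The forms $\fb$ and $\fs$ are bounded on $\V$ and $\V_\Sigma$, respectively, when their first argument vanishes for $|t|\ge6$. By Section~\ref{s2}, our solutions are locally in $\V$, with traces locally in $\V_\Sigma$ if $\delta=1$. By mollification in time, \eqref{eq:scaled} holds for all test functions of this regularity with compact support in $\Q_6\cup\Sigma_6$. We write $\zeta^\flat(t,x)=\zeta(t,x',0)$, so that $\|\zeta^\flat\|_\V\le C\|\zeta\|_{\V_\Sigma}$.

Let $\mathsf H$ be the Fourier multiplier $i\operatorname{sgn}\omega$ in time, and put $\KK=I+\eta_0\varsigma\mathsf H$ with $\eta_0=\eta_0(N,M)>0$ small. We have $\langle w_t,w\rangle=0$ and $\langle w_t,\mathsf Hw\rangle=\||D_t|^{1/2}w\|^2$, and $J$ does not depend on $t$. Hence, for $w$ vanishing when $|t|\ge6$,
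\begin{equation}\label{eq:kap}
\fb(w,\KK w)\ge c\|w\|_\V^2-C\|w\|^2_{L^2(\Q_6)},\qquad\fs(w,\KK w)\ge c\|w\|_{\V_\Sigma}^2-C\|w\|^2_{L^2(\Sigma_6)} .
\end{equation}
For $R\in\{2,3,4,5\}$ fix a smooth cutoff $\chi_R$, the product of a function of $t$ and a function of $x$, equal to $1$ on $\Q_R$ and with compact support in $\Q_{R+1}\cup\Sigma_{R+1}$.

\begin{lm}\label{lm:reg}
Let $\chi=\chi_R$, and let $\|\cdot\|_\Q$ and $\|\cdot\|_\Sigma$ be the $L^2$ norms on $\Q_{R+1}$ and $\Sigma_{R+1}$. Let $z$ have the local regularity just described. The following estimates hold uniformly for small $h$.
\begin{enumerate}[(a)]
\item If $\delta=0$ and $z$ solves \eqref{eq:scaled}, then $\|\chi z\|_\V\le C(\|z\|_\Q+\|z\|_\Sigma+\|f\|_\Sigma)$.
\item If $\delta=1$, then, with no equation assumed,
\begin{align}
\|\chi z\|_\V&\le C\Big(\|z\|_\Q+\|z\|_\Sigma+\|\chi z\|_{\V_\Sigma}+\sup\big\{|\fb(z,\chi\zeta)|:\ \|\zeta\|_\V\le1,\ \zeta|_{x_N=0}=0\big\}\Big),\label{eq:D}\\
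\|\chi z\|_{\V_\Sigma}^2&\le C\big(\|z\|_\Sigma^2+|\fs(z,\chi\KK(\chi z))|\big).\label{eq:S}
\end{align}
\item If $\delta=1$ and $z$ solves \eqref{eq:scaled}, then the supremum in \eqref{eq:D} is zero and
\begin{equation}\label{eq:S2}
\|\chi z\|^2_{\V_\Sigma}\le C\big(\|z\|_\Sigma^2+h^2\|z\|_\Q^2+h\|f\|_\Sigma\|z\|_\Sigma\big).
\end{equation}
\end{enumerate}
\end{lm}

\begin{proof}
Put $w=\chi z$. The only term of $\fb(w,\zeta)-\fb(z,\chi\zeta)$ containing $\nabla z$ is $-\iint\zeta\,\A\nabla z\cdot\nabla\chi$. Since $\A$ is Lipschitz, we can integrate it by parts and get
\begin{equation}\label{eq:R}
|\fb(w,\zeta)-\fb(z,\chi\zeta)|\le C(\|z\|_\Q+\|z\|_\Sigma)\|\zeta\|_\V .
\end{equation}
Taking $\zeta=\KK w$ and using \eqref{eq:kap} and \eqref{eq:scaled} proves (a).

For \eqref{eq:D}, apply \eqref{eq:kap} to $w_0=w-w^\flat$. The function $\KK w_0$ has zero trace. Write $\fb(w_0,\KK w_0)=\fb(w,\KK w_0)-\fb(w^\flat,\KK w_0)$. We estimate the first term by \eqref{eq:R}, and the second by $C\|w\|_{\V_\Sigma}\|w_0\|_\V$. This gives \eqref{eq:D}.

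For \eqref{eq:S}, write $\chi=\chi^0(t)\chi^1(x)$, so that $\KK w=\chi^1\KK(\chi^0z)$. The only term of $\fs(w,\KK w)-\fs(z,\chi\KK w)$ containing $\nabla'z$ outside $\KK w$ is
\[
-\iint\KK w\;\A_\Gamma\nabla'z\cdot\nabla'\chi=-\iint\KK(\chi^0z)\;\A_\Gamma(\nabla'w-z\nabla'\chi)\cdot\nabla'\chi^1 .
\]
The whole difference is thus at most $C\|z\|_\Sigma(\|z\|_\Sigma+\|w\|_{\V_\Sigma})$ in modulus, and \eqref{eq:S} follows from \eqref{eq:kap}.

In (c) the first assertion is immediate. Testing \eqref{eq:scaled} with $\chi(\KK w)^\flat$ and using \eqref{eq:R} and \eqref{eq:D}, we obtain
\[
|\fs(z,\chi\KK w)|\le Ch\|f\|_\Sigma\|z\|_\Sigma+Ch\big(\|z\|_\Q+\|z\|_\Sigma+\|w\|_{\V_\Sigma}\big)\|w\|_{\V_\Sigma}.
\]
For small $h$, this and \eqref{eq:S} give \eqref{eq:S2}.
\end{proof}

Define
\[
\mathcal N_R^2=\|\pp\|^2_{L^2(\Q_R)}+\|\pp\|^2_{L^2(\Sigma_R)}+\|\qq\|^2_{L^2(\Q_R)}+\|\sg\|^2_{L^2(\Sigma_R)} .
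\]

\begin{lm}\label{lm:cell}
For every $\varepsilon>0$ there are $C_\varepsilon,h_\varepsilon>0$, depending only on $\varepsilon,G,M,n$, such that in cases \textnormal{(B)} and \textnormal{(X)}, for $h\le h_\varepsilon$,
\begin{equation}\label{eq:cell}
\mathcal N_2\le\varepsilon\,\mathcal N_6+C_\varepsilon\|\pp\|_{L^2(\Sigma_4\times(3,4))} .
\end{equation}
\end{lm}

\begin{proof}
Otherwise there are $h_k\to0$, coefficients and solutions with $\mathcal N_6=1$, $\mathcal N_2>\varepsilon$ and $\pp_k\to0$ in $L^2(\Sigma_4\times(3,4))$. We pass to subsequences freely.

\textbf{Step 1. Compactness.} In $L^2(\Sigma_6)$, the sequence $h_k^\delta f_{\pp_k}$ is bounded and $f_{\qq_k}\to0$. If $\delta=1$, then \eqref{eq:S2} shows that $\chi_5\pp_k$ and $\chi_5\sg_k=h_k^{-1}\chi_5\qq_k$ are bounded in $\V_\Sigma$. For either value of $\delta$, Lemma~\ref{lm:reg} then bounds $\chi_5\pp_k$ and $\chi_5\qq_k$ in $\V$. By Rellich's theorem and the trace inequality, $\pp_k$ and $\qq_k$ converge in $L^2(\Q_5)$, while their traces and $\sg_k$ converge in $L^2(\Sigma_5)$. The limit $(\pp,\qq,\sg)$ satisfies $\mathcal N_2\ge\varepsilon$.

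The bulk forms $\fb_k$ converge in norm to forms $\fb_\infty$ with constant coefficients and no lower order terms. So the components of $\pp$ and $\qq$ solve forward or backward heat equations with constant coefficients in $\Q_5$, and are analytic in $x$ there. Since $\pp=0$ on $\Sigma_4\times(3,4)$, we get $\pp=0$ in $\Q_4$, and its trace vanishes on $\Sigma_4$. This is a contradiction in case (B). From now on we are in case (X).

\textbf{Step 2. The function $\sg$ vanishes on $\Sigma_3$.} If $\delta=1$, estimate \eqref{eq:S2} with $R=3$ gives $\chi_3\pp_k\to0$ in $\V_\Sigma$. For smooth $\zeta$ with compact support in $\Q_3\cup\Sigma_3$, equations \eqref{eq:scaled} and \eqref{eq:f} yield
\[
(d_{12,k}\,\sg_k,\zeta)_\Sigma=h_k^\delta\,\fb_k(\pp_k,\zeta)+\delta\,\fs_k(\pp_k,\zeta)+O(h_k)\longrightarrow0 .
\]
The weak-$*$ limit of $d_{12,k}$ is at least $M^{-1}$, and $\sg_k$ converges strongly. Hence $\sg=0$ on $\Sigma_3$. Since $\qq_k=h_k^\delta\sg_k$ on the face, the trace of $\qq$ vanishes on $\Sigma_3$. If $\delta=1$, it vanishes on all of $\Sigma_5$.

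\textbf{Step 3. If $\delta=1$, then $\chi_2\sg_k\to0$ in $\V_\Sigma$.} Apply \eqref{eq:D} with $R=4$ to $\qq_k-\qq$. Its trace is $h_k\sg_k$. For $\zeta$ with zero trace,
\[
\fb_k(\qq_k-\qq,\chi_4\zeta)=(\fb_\infty-\fb_k)(\qq,\chi_4\zeta).
\]
All terms on the right of \eqref{eq:D} therefore tend to zero, and $\chi_4\qq_k\to\chi_4\qq$ strongly in $\V$. The functions $\zeta_k=\chi_2(\KK(\chi_2\sg_k))^\flat$ tend weakly to $0$ in $\V$. Thus
\[
\fs_k(\sg_k,\zeta_k)=(f_{\qq_k},\zeta_k)_\Sigma-\fb_k(\qq_k,\zeta_k)\longrightarrow0,
\]
and \eqref{eq:S} with $R=2$ proves the claim.

\textbf{Step 4. Conclusion.} Let $\zeta$ be smooth with compact support in $\Q_2\cup\Sigma_2$. Passing to the limit in $\fb_k(\qq_k,\zeta)+\delta\fs_k(\sg_k,\zeta)=(f_{\qq_k},\zeta)_\Sigma$ gives $\fb_\infty(\qq,\zeta)=0$. As $\qq$ also has zero trace, its extension by zero solves a constant coefficient heat equation in $\Sigma_2\times(-2,2)$. By analyticity in $x$ it vanishes. So the limit has $\mathcal N_2=0$, a contradiction.
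\end{proof}

\subsection{A three-region inequality at the boundary}

For a function $E\ge0$ of time put $I_\lambda(E)=\int_0^Te^{-2\lambda\gamma}E\,dt$. For $S\subset\overline G$ put
\[
E_S(z)=\|z(t)\|^2_{L^2(S\cap G)}+\|z(t)\|^2_{L^2(S\cap\Gamma)},\qquad\Et=\sum_iE_{\overline G}(z_i).
\]

\begin{prop}\label{prop:three}
In cases \textnormal{(B)} and \textnormal{(X)} there are a neighborhood $S$ of $x_0$ in $\overline G$, a compact set $\mathcal K\subset G$ contained in any prescribed neighborhood of $x_0$, and numbers $\eta>0$, $\mu\ge1$ with the following property. For every $L>\mu$ there are $C$ and $\lambda_0$ such that
\begin{equation}\label{eq:three}
I_{(L+\eta)\lambda}\big(E_S(p)+E_S(q)\big)\le C\Big(I_{(L-\mu)\lambda}\big(E_{\mathcal K}(p)\big)+I_{(L+2\eta)\lambda}(\Et)\Big)
\end{equation}
for all $\lambda\ge\lambda_0(T+T^2)$. These sets and constants are independent of $T$ and of the solution, and depend on the coefficients only through $M$.
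\end{prop}

\begin{proof}
Take $\beta$ and $r_0$ from Lemma~\ref{lm:carl} with $b_0=1$. Fix $r\le r_0$ so small that the closure of $U_{2r}^+$ lies in the chart and in the neighborhoods under consideration. With $\mu\ge1$ to be chosen, put
\[
\eta=\frac{r^2}{40},\qquad\mathcal K=\overline{U_r}\cap\Big\{x_N\ge\frac{r^2}{16\mu}\Big\},\qquad\Theta(t,x')=e^{-\tau(L+|x'|^2)} .
\]
Let $\mathcal R^2$ be the sum in parentheses on the right of \eqref{eq:three}. The parameters are chosen in the order $\varepsilon,\mu,L,\lambda_0$. Constants called $C_1$ are independent of all four. Constants $C$ may depend on them.

The size of the solution in the boundary layer is measured by
\[
Y^2=\iint_{|x'|<r,\ 0<\tau x_N<3/2}\Theta^2\big(\tau^{2m}|p|^2+q^2\big)+\iint_{|x'|<r,\ x_N=0}\Theta^2\big(\tau^{2m-1}|p|^2+\tau^{2\delta-1}q^2\big)<\infty .
\]
Let $Z_p$ and $Z_q$ be the $L^2$ norms of $\tau^m\Theta p$ and $\Theta q$ on $\{|x'|<r/2,\ 3/2<\tau x_N<7\}$. Let $Z_p'$ be the $L^2$ norm of $\tau^m\Theta p$ on $\{|x'|<r/2,\ 5/2<\tau x_N<7\}$.

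\textbf{Step 1. Summation over cells.} For $\omega_0=(t_0,x_0')$ take $h=1/\tau(t_0)$, and write
\[
\Sigma_R(\omega_0)=\{|t-t_0|<Rh^2,\ |x'-x_0'|<Rh\}.
\]
By \eqref{eq:tau}, $|(1/\tau)'|\le1/\lambda_0$. Let $|x_0'|<r/3$. For large $\lambda_0$ we have $h\le h_\varepsilon$ and $\Sigma_6(\omega_0)\Subset(0,T)\times\{|x'|<r/2\}$, and on $\Sigma_6(\omega_0)$
\begin{equation}\label{eq:slow}
\tfrac78\le h\tau\le\tfrac87,\qquad|\tau-\tau(t_0)|\le7/\lambda_0,\qquad|\log\Theta-\log\Theta(\omega_0)|\le7(L+1)/\lambda_0+12\le13 .
\end{equation}
Consequently, over $\Sigma_6(\omega_0)$,
\[
\{\tau x_N<\tfrac32\}\subset\{x_N<2h\},\qquad\{x_N<6h\}\subset\{\tau x_N<7\},\qquad\{x_N>3h\}\subset\{\tau x_N>\tfrac52\}.
\]
Moreover $h^{N+2}\Theta(\omega_0)^2\mathcal N_R^2$ is comparable to the sum of the integrals of the two integrands in $Y^2$, taken over $\Sigma_R(\omega_0)\times(0,Rh)$ and over $\Sigma_R(\omega_0)$.

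Give the centers the measure $\tau(t_0)^{N+1}dt_0\,dx_0'$. For fixed $\omega=(t,x')$, the centers with $\omega\in\Sigma_6(\omega_0)$ have measure at most $C_1$, by \eqref{eq:slow}. If $|x'|<r/4$, the centers with $\omega\in\Sigma_2(\omega_0)$ include $\Sigma_1(\omega)$, so they have measure at least $1/C_1$. Square \eqref{eq:cell}, multiply by $h^{N+2}\Theta(\omega_0)^2$, and integrate over all centers. By Fubini's theorem this bounds the part $|x'|<r/4$ of $Y$. On the remaining part $\Theta\le e^{-(L+r^2/16)\tau}$, and $r^2/16>2\eta$. We arrive at
\begin{equation}\label{eq:Y}
Y\le C_1\varepsilon\,(Y+Z_p+Z_q)+C_1C_\varepsilon Z_p'+C\mathcal R .
\end{equation}

\textbf{Step 2. The estimate for $q$.} Let $\chi=\phi_0(x)\phi_1(\tau x_N)$. Here $\phi_0\in C_c^\infty(U_r)$ equals $1$ on $U_{r/2}$, and $\phi_1$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[3/2,\infty)$. The sources in \eqref{eq:comm} then satisfy $|f|+\tau|F|\le C_1\tau^2|z|$. They are supported where $x\in U_r^+$ and either $1\le\tau x_N\le3/2$ or $x\notin U_{r/2}$.

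Apply Lemma~\ref{lm:carl}(ii) to $\chi q$ with $\psi=-x_N+\beta x_N^2-|x'|^2$ and $k=-2$. The weight
\[
\theta_q=\Theta\,e^{\tau(-x_N+\beta x_N^2)}
\]
satisfies $e^{-7}\Theta\le\theta_q\le\Theta$ where $\tau x_N<7$, and $\theta_q\le e^{-(L+r^2/4)\tau}$ on $U_r^+\setminus U_{r/2}$. The Hardy term is $\|\theta_q\chi q/(\tau x_N)\|$ and controls $Z_q$. Therefore
\begin{equation}\label{eq:Zq}
Z_q+\|\tau^{-1/2}\theta_q\chi q\|\le C_1Y+C\mathcal R .
\end{equation}

\textbf{Step 3. The estimate for $p$.} Apply Lemma~\ref{lm:carl}(ii) to the components of $\chi p$ with $\psi=x_N+\beta x_N^2-|x'|^2/\mu$ and $k=m-2$, and with $(\lambda,L)$ replaced by $(\mu\lambda,L/\mu)$. Put
\[
\theta_p=\tau^m\Theta\,e^{\mu\tau(x_N+\beta x_N^2)} .
\]
After division by $\mu^{m-1}$ we get
\[
\|\tau^{-1/2}\theta_p\chi p\|+\Big\|\frac{\theta_p\chi p}{\tau x_N}\Big\|\le C_1\|\theta_pp\|_{L^2(|x'|<r,\ 1\le\tau x_N\le3/2)}+C_1\|\theta_pp\|_{L^2((0,T)\times(U_r^+\setminus U_{r/2}))} .
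\]
Where $\tau x_N\le3/2$ we have $\mu\beta\tau x_N^2\le1$ for large $\lambda_0$. The first term on the right is thus at most $C_1e^{3\mu/2}Y$. On $\mathcal K$ we have $\mu\psi\le\mu/2$. On $U_r^+\setminus(U_{r/2}\cup\mathcal K)$ we have $|x'|\ge r/2$, and so $\mu\psi\le-r^2/8$. The second term is thus at most $C\mathcal R$. On the left we use $\theta_p\ge\tau^m\Theta e^{\mu\tau x_N}$. Dividing by $e^{3\mu/2}$, we find
\begin{equation}\label{eq:Zp}
Z_p+e^{\mu}Z_p'+e^{-3\mu/2}\|\tau^{-1/2}\theta_p\chi p\|\le C_1Y+C\mathcal R .
\end{equation}

\textbf{Step 4. Absorption.} Fix one value of $C_1$ valid in \eqref{eq:Y}--\eqref{eq:Zp}. These inequalities give
\[
Y\le\big[C_1(1+2C_1)\,\varepsilon+C_1^2C_\varepsilon e^{-\mu}\big]Y+C\mathcal R .
\]
Choose $\varepsilon$, and then $\mu$, so that the bracket is at most $1/2$. Both choices are independent of $L$. Then $Y\le C\mathcal R$, and the left sides of \eqref{eq:Zq} and \eqref{eq:Zp} are also at most $C\mathcal R$.

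Finally let $S=\{x\in U_{r/2}:\ x_N\ge0,\ x_N+|x'|^2<\eta/2\}$. On $S$ each of $\Theta,\theta_p,\theta_q$ is at least $e^{-(L+\eta/2)\tau}$. We use $Y$ on the boundary and where $\tau x_N<3/2$, and \eqref{eq:Zq}--\eqref{eq:Zp} elsewhere in $S$. Since $e^{-\eta\tau/2}\le C\tau^{-1/2}$, this proves \eqref{eq:three}.
\end{proof}

\subsection{Propagation and end of the proof}

Consider a family of solutions $(z_1,\dots,z_n)$, in which the coefficients and $T$ may vary. We say that a quantity $E$ is \emph{observed} if there are $\kappa>1$, $C$ and $\lambda_0$, common to the whole family, such that
\begin{equation}\label{eq:observed}
I_\lambda(E)\le C\iint_{Q_0}|z_1|^2\,dx\,dt+C\,I_{\kappa\lambda}(\Et)\qquad\text{for all }\lambda\ge\lambda_0(T+T^2).
\end{equation}
We say that $z_i$ is \emph{observed at} $x\in\overline G$ if $E_S(z_i)$ is observed for some neighborhood $S$ of $x$ in $\overline G$. The set of such points is relatively open, and $z_1$ is observed at every point of $G_0$. Finite sums of observed quantities are observed. So $E_{\mathcal K}(z_i)$ is observed whenever $z_i$ is observed at each point of the compact set $\mathcal K$.

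\begin{lm}\label{lm:prop}
\begin{enumerate}[(i)]
\item In cases \textnormal{(B)} and \textnormal{(X)}, if $p$ is observed at all points of $G$ near $x_0$, then $p$ and $q$ are observed at $x_0$.
\item Let $D\subset G$ be open and connected, and suppose that $\mathcal Lz_i=0$ in $(0,T)\times D$, with $\mathcal L$ as in \eqref{eq:L}. If $z_i$ is observed at one point of $D$, it is observed at every point of $D$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) The quantity $E_{\mathcal K}(p)$ in \eqref{eq:three} satisfies \eqref{eq:observed} with some $\kappa>1$. Choose $L$ so large that $\kappa(L-\mu)\ge L+2\eta$, and insert \eqref{eq:observed} into \eqref{eq:three}. We obtain \eqref{eq:observed} for $E_S(p)+E_S(q)$, with $(L+2\eta)/(L+\eta)$ in place of $\kappa$.

(ii) If the claim fails, there is an open ball $\mathcal B\Subset D$ of observed points with an unobserved point on its boundary. After a rigid motion this point is $0$ and $\mathcal B=\{|x|^2<2Rx_N\}$. Use Lemma~\ref{lm:carl}(i) with $b=b_0=1/R$, $r\le R/2$, $U_{2r}\subset D$, and
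\[
\psi=x_N+\beta x_N^2-|x'|^2/R .
\]
If $x\in\overline{U_r}$ and $\psi(x)\ge0$, then $x_N\ge0$ and $|x|^2\le(\frac43+\frac12)Rx_N$. Hence $x=0$ or $x\in\mathcal B$. For small $\eta>0$, the compact set $\mathcal K=(\overline{U_r}\setminus U_{r/2})\cap\{\psi\ge-2\eta\}$ therefore lies in $\mathcal B$. Let $\phi_0$ be as above and $S=U_{r/2}\cap\{\psi>-\eta\}$. By \eqref{eq:comm}, estimate \eqref{eq:carl} for $\phi_0z_i$ with $k=-1$ gives, for every $L>1$,
\[
I_{(L+\eta)\lambda}(E_S(z_i))\le C\big(I_{(L-1)\lambda}(E_{\mathcal K}(z_i))+I_{(L+2\eta)\lambda}(\Et)\big).
\]
As in (i), $z_i$ is observed at $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Take the family of all solutions $(z_1,z_2)=(p,q)$ of \eqref{eq:adj}, with $T$ fixed. In $D$ the function $p$ solves a homogeneous equation, and $D$ meets $G_0$. By Lemma~\ref{lm:prop}(ii), $p$ is observed at every point of $D$.

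By (V), all points of $G$ near $x_0$ belong to $D$, and $\langle\bC q,\zeta\rangle=\int_\Gamma q\zeta\,d\sigma$ for $\zeta$ supported near $x_0$. So we are in case (X), and $q$ is observed at $x_0$, hence at some point of $G$. By Lemma~\ref{lm:prop}(ii), $q$ is observed at every point of $G$. Case (B), applied to $q$ alone, extends this to $\Gamma$. Thus, for some $\kappa>1$ and all large $\lambda$,
\begin{equation}\label{eq:almost}
I_\lambda(E_{\overline G}(q))\le C\iint_{Q_0}|p|^2+C\,I_{\kappa\lambda}\big(E_{\overline G}(p)+E_{\overline G}(q)\big).
\end{equation}
Since $\bC:\VV\to\VV'$ is bounded and $p(T)=0$, the energy estimates on $(t,T)$ give
\begin{equation}\label{eq:energy}
\sup_{s\ge t}\|q(s)\|_\HH^2+\|p(t)\|_\HH^2+\int_t^T\|p\|_\VV^2\,ds\le C\|q(t)\|_\HH^2 .
\end{equation}
Put $w=e^{-2\kappa\tau}$. Then $w(0)=0$ and $|w'|\le2\kappa\tau^2w$, so
\[
I_{\kappa\lambda}(E_{\overline G}(p))\le C\int_0^Tw\|p\|_\VV^2\,dt=C\int_0^Tw'(t)\int_t^T\|p\|_\VV^2\,ds\,dt\le C\int_0^T\tau^2w\|q\|_\HH^2\,dt .
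\]
As $\lambda\to\infty$, $\tau^2e^{-2(\kappa-1)\tau}\to0$ uniformly in $t$. For one large $\lambda$ the last term of \eqref{eq:almost} is therefore absorbed, and
\[
\int_0^Te^{-2\lambda\gamma}\|q\|_\HH^2\,dt\le C\iint_{Q_0}|p|^2 .
\]
On $(0,T/2)$ we have $2\lambda\gamma\le K/t$ with $K=4\lambda/T$. By \eqref{eq:energy}, the values of $\|q\|_\HH$ on $(T/2,T)$ are bounded by those on $(T/4,T/2)$, and $\|p(t)\|_\HH\le C\|q(t)\|_\HH$. This proves \eqref{eq:obs}.
\end{proof}

\section{Application to Insensitizing Control Problems}\label{s5}

\begin{proof}[Proof of Theorem~\ref{thm:ins}]
Given $\widehat y_0\in\HH$, let $q$ be the adapted solution of $q'+\bA q=0$, $q(0)=\widehat y_0$. Let $(p,P)$ solve
\[
-dp+\bA^*p\,dt=\bC q\,dt-P\,dW,\qquad p(T)=0 .
\]
If $y$ is the state for $\varrho=0$, the state for general $\varrho$ is $y+\varrho q$. It\^o's formula for $(y,p)_\HH$ gives
\begin{equation}\label{eq:dual}
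\frac{d\mathcal E}{d\varrho}\Big|_{\varrho=0}=\E\int_0^T\langle\bC q,y\rangle\,dt=\E\int_0^T(\xi,p)_\HH\,dt+\E\iint_{Q_0}up\,dx\,dt+\E\int_0^T(v,P)_\HH\,dt .
\end{equation}
Let $\widetilde p$ solve $-\widetilde p'+\bA^*\widetilde p=\bC q$, $\widetilde p(T)=0$, for each sample point. Theorem~\ref{thm:obs} applies to $(\widetilde p,q)$ almost surely, with deterministic constants. Taking expectations and using Lemma~\ref{lm:lift} on both sides, we obtain
\[
\E\int_0^Te^{-K/t}\|p\|_\HH^2\,dt\le C\Big(\E\iint_{Q_0}|p|^2\,dx\,dt+\E\int_0^T\|P\|_\HH^2\,dt\Big).
\]
Hence $(p|_{Q_0},P)\mapsto-\E\int_0^T(\xi,p)_\HH\,dt$ is a well defined linear functional, of norm at most $C\|\xi\|_K$, on the space of all pairs $(p|_{Q_0},P)$ obtained as $\widehat y_0$ varies. Let $(u,v)$ represent it in the closure of that space in $L^2_{\mathcal F}(0,T;L^2(G_0)\times\HH)$. Then \eqref{eq:dual} vanishes for every $\widehat y_0$. If the coefficients are deterministic, every $p$ is deterministic and $P=0$. In that case $u$ is deterministic and $v=0$.
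\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
We use the usual fixed point scheme, as in \cite{dT}. Let $w=(w_1,w_2)\in\mathcal X=L^2(Q)\times L^2(\Sigma)$. Define $\bA_w$ by adding $f(w_1)/w_1$ to $a_1$ and $f_\Gamma(w_2)/w_2$ to $a_2$, the quotients being extended continuously at $0$. Define $\widetilde\bA_w$ by adding $f'(w_1)$ and $f_\Gamma'(w_2)$ instead. These operators are admissible with a bound independent of $w$. Let $q_w$ solve $q'+\widetilde\bA_wq=0$, $q(0)=\widehat y_0$.

We need one stability fact. If potentials are uniformly bounded and converge in measure, the solutions with a fixed initial value converge strongly in $L^2(0,T;\VV)$. This follows from the energy estimate for the difference and dominated convergence. Applied to difference quotients in $\varrho$, it shows that the solution $y$ of \eqref{eq:semi} has derivative $q_y$ at $\varrho=0$, where $y$ is identified with $(y,y_\Gamma)\in\mathcal X$. So $u$ insensitizes $\mathcal E$ exactly when $\int_0^T\langle\bC q_y,y\rangle\,dt=0$ for all $\widehat y_0$.

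Let $\Psi(w)\subset\mathcal X$ be the set of solutions of $y'+\bA_wy=\xi+\one_{G_0}u$, $y(0)=0$, for which
\[
\|u\|_{L^2(Q_0)}\le C\|\xi\|_K\qquad\text{and}\qquad\int_0^T\langle\bC q_w,y\rangle\,dt=0\quad\text{for all }\widehat y_0\in\HH .
\]
Apply Theorem~\ref{thm:obs} to $(\bA_w,\widetilde\bA_w)$ and repeat the preceding duality argument. This shows that $\Psi(w)\ne\emptyset$, with $K$ and $C$ independent of $w$. The sets $\Psi(w)$ are convex and lie in a fixed ball of $\mathbb W$. That ball is compact in $\mathcal X$, by the Aubin--Lions lemma and the trace inequality.

Let $w_k\to w$ and $y_k\to y$ in $\mathcal X$, with $y_k\in\Psi(w_k)$. Along a subsequence the controls converge weakly, $y_k\rightharpoonup y$ in $\mathbb W$, and $q_{w_k}\to q_w$ in $L^2(0,T;\VV)$ for each $\widehat y_0$. Hence $y\in\Psi(w)$, and $\Psi$ has closed graph. Kakutani's theorem gives $y\in\Psi(y)$. The corresponding control has the required properties.
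\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cex}]
Put $s=T-t$ and $r=|x|$. We construct radial functions $p\not\equiv0$ and $q$ that solve \eqref{eq:adj} with $\widetilde\bA=\bA$, and such that $p=0$ for $r<1$. Choosing $\xi_1\in C_c^\infty(Q)$ with $\iint_Q\xi_1p\ne0$ then completes the proof, since the right side of \eqref{eq:dual} equals $\iint_Q\xi_1p$ for all $(u,v)$. The bulk equations are
\begin{equation}\label{eq:cex}
-q_s-\Delta q=a_1q+B_1\cdot\nabla q,\qquad p_s-\Delta p=a_1p-\nabla\cdot(pB_1)+\one_{\{1<r<4\}}q,\qquad p|_{s=0}=0 .
\end{equation}

\textbf{Step 1. The inner region.} The functions
\[
q^{\rm in}=r^{-\frac{N-1}2}\big((r-1)^2-2s\big),\qquad p^{\rm in}=r^{-\frac{N-1}2}\,s\,(r-1)_+^2
\]
solve \eqref{eq:cex} for $0<r<4$, with $B_1=0$ and $a_1=(N-1)(N-3)/(4r^2)$. We use them for $1/2\le r\le2$. For $r<1/2$ and $s<1/8$ we have $q^{\rm in}>0$. There we keep $p=0$ and $B_1=0$, interpolate smoothly between $q^{\rm in}$ and the constant $1$ near the origin, and put $a_1=-(q_s+\Delta q)/q$.

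\textbf{Step 2. The outer region.} Let $p^{\rm out}$ be the radial solution of $p_s-\Delta p=\one_{\{r<4\}}$ in $G$, with $p|_{s=0}=0$ and $\delta(p_s-\Delta_\Gamma p)+\partial_\nu p=1$ on $\Gamma$. For $r\ge3$ take $q=1$, $p=p^{\rm out}$, $a_1=0$ and $B_1=0$. Both boundary conditions are then satisfied. The function $p^{\rm out}-s$, extended by zero to $s<0$, solves the heat equation for $r<4$. So $p^{\rm out}$ is smooth there up to $s=0$, with $p^{\rm out}_s|_{s=0}=1$.

\textbf{Step 3. Gluing.} Let $\chi(r)\in[0,1]$ be smooth, equal to $0$ near $r=2$ and to $1$ near $r=3$. Let $\phi\in C_c^\infty(2,3)$ satisfy $\int\phi\,r^{N-1}dr=1$. For $2\le r\le3$ set
\[
q=(1-\chi)q^{\rm in}+\chi>0,\qquad p=(1-\chi)p^{\rm in}+\chi p^{\rm out}+\alpha(s)\phi(r)/q .
\]
Once $B_1$ is chosen, the first equation of \eqref{eq:cex} defines $a_1$. The second is then equivalent to
\[
\nabla\cdot(pqB_1)=\Xi_\alpha,\qquad\Xi_\alpha:=q^2-(pq)_s+q\Delta p-p\Delta q .
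\]
The function $\Xi_\alpha$ vanishes near $r=2$ and $r=3$, and $\Xi_0$ vanishes at $s=0$. Moreover
\[
\int_2^3\Xi_\alpha\,r^{N-1}dr=\int_2^3\Xi_0\,r^{N-1}dr-\alpha'(s).
\]
Choose $\alpha$ with $\alpha(0)=0$ so that this integral is zero for all $s$. Then $\alpha'(0)=0$. Hence $\Xi_\alpha/s$ is smooth, and $pq/s$ is smooth and positive for small $s$. Therefore
\[
B_1=\frac{x}{r^Npq}\int_2^r\Xi_\alpha(s,\rho)\,\rho^{N-1}d\rho
\]
is smooth for $0\le s\le T$ when $T$ is small, vanishes near $r=2$ and $r=3$, and solves the required equation.
\end{proof}

\section{Application to Null Controllability of System \eqref{eq:sys}}\label{s6}

\begin{prop}\label{prop:sys}
Under the assumptions of Theorem~\ref{thm:sys}, with deterministic coefficients, every solution $z\in\mathbb W^n$ of
\begin{equation}\label{eq:sysadj}
-z_i'+\bA_i^*z_i=\sum_j\mathbf c_{ji}z_j,\qquad1\le i\le n,
\end{equation}
satisfies $\|z(0)\|^2_{\HH^n}\le e^{C(1+T+1/T)}\iint_{Q_0}|z_1|^2\,dx\,dt$, with $C$ as in that theorem.
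\end{prop}

\begin{proof}
Take the family of all such solutions, for all $T>0$. The bulk equations are uncoupled. By Lemma~\ref{lm:prop}(ii), a component observed at one point of $G$ is observed throughout $G$. This applies to $z_1$.

Suppose that $z_i$ is observed in $G$ and that $i\to j$. Near a point of $\Gamma_{ij}$ the equations for $z_i$ and $z_j$ involve no other component. With a suitable sign, $(p,q)=(\pm z_i,z_j)$ is in case (X). So $z_j$ is observed at that point, and hence in $G$. By the chain condition, all components are observed in $G$. Case (B) extends this to $\Gamma$, and therefore $\Et$ is observed.

Since $\tau\ge4\lambda_0$, we may enlarge $\lambda_0$ so that $Ce^{-2(\kappa-1)\tau}\le1/2$ in \eqref{eq:observed}. With $\lambda=\lambda_0(T+T^2)$ we get
\[
I_\lambda(\Et)\le C\iint_{Q_0}|z_1|^2\,dx\,dt .
\]
On $(T/4,3T/4)$ we have $\lambda\gamma\le C(1+1/T)$ and $\|z(0)\|_{\HH^n}^2\le e^{CT}\Et(t)$. The claim follows.
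\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sys}]
Let $(z,Z)$ solve \eqref{eq:bsde} for the operator of system \eqref{eq:sys}, with $f=0$ and terminal value $z_T$. Apply Proposition~\ref{prop:sys}, at each sample point, to the solution of \eqref{eq:sysadj} with the same terminal value. By Lemma~\ref{lm:lift},
\[
\E\|z(0)\|^2_{\HH^n}\le e^{C(1+T+1/T)}\Big(\E\iint_{Q_0}|z_1|^2\,dx\,dt+\E\int_0^T\|Z\|^2_{\HH^n}\,dt\Big).
\]
It\^o's formula gives
\[
\E(y(T),z_T)_{\HH^n}=\E(y^0,z(0))_{\HH^n}+\E\iint_{Q_0}uz_1\,dx\,dt+\E\int_0^T(v,Z)_{\HH^n}\,dt .
\]
Let $(u,v)$ represent the bounded functional $(z_1|_{Q_0},Z)\mapsto-\E(y^0,z(0))_{\HH^n}$. The right side then vanishes for every $z_T$. Thus $y(T)=0$ a.s., and the controls satisfy the stated bound. For deterministic coefficients, the same argument applied directly to Proposition~\ref{prop:sys} gives a deterministic $u$ with $v=0$.
\end{proof}

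\end{document}
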